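\documentclass{article}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1_{[#1]}}
\newcommand{\cB}{\mathcal B}
\newcommand{\chosen}{\texttt{Chosen}}
\newcommand{\actual}{\texttt{Actual}}
\newcommand{\comply}{\texttt{Comply}}
\newcommand{\EXP}{\texttt{EXP3}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Compliance-Aware Bandits with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit that advises patients can learn from the advice it gave or from the treatment that was taken.
Della Penna, Reid and Balduzzi hedge between such options with two levels of \EXP, and state square-root regret bounds against the compliance-aware learners and against every fixed piece of advice.
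We derive both bounds from one elementary inequality.
The top-level learning rate is set, round by round, so that the weight of a learner dominates the weights of its arms. A single telescoping sum then suffices, even against an adaptive adversary.
We also show that, for both bounds to hold at once, the constant in the first must grow with the number of treatments.
\end{abstract}

\section{Introduction}

Advice can be ignored. When a patient is told to take one drug and takes another, a learner has to decide which drug gets the credit for the outcome, and no single rule is best for every population.

\citet{drb:16} therefore run three learners, one for each of three rules, and let a fourth choose among them. Their main theorem (Theorem~1 there) concerns this \texttt{HierarchicalBandit}, with $k$ treatments and $T$ rounds. It says that if both levels run \EXP\ with suitable learning rates, then the regret is $O(\sqrt T)$ against the two compliance-aware learners and $O(\sqrt{Tk\log k})$ against any fixed advice.

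The original argument adds the \EXP\ bounds of the two levels. Unfortunately, the lower one does not apply. A learner that is called with probability $x$ has its variance term inflated by $1/x$, and nothing keeps $x$ away from zero. In fact, the lemma invoked (Lemma~2 there) claims regret $O(\sqrt{TM\log M}+\sqrt{TN\log N})$ on $MN$ unrelated arms, which is below the $\Omega(\sqrt{TMN})$ lower bound of \citet{auer:02}.

In this paper we prove the theorem without bounding the regret of the lower level at all. We keep the algorithm and its update formulas, and use the freedom to choose learning rates to tie the weights of the two levels together. The proof quotes no regret bound.

\paragraph{Outline.}
Section~\ref{sec:model} recalls the setting. Section~\ref{sec:hb} proves both bounds, for arbitrary losses. Two points about how we read the statement should be made at the outset.

First, our top-level learning rate varies from round to round. In Theorem~\ref{thm:main} it depends on the probability of the arm just drawn. Section~\ref{sec:predictable} shows that, in the i.i.d.\ model assumed by \citet{drb:16}, a rate fixed before the draw also works. The textbook constant rate fails to give the second bound (Appendix~\ref{sec:lower}); we do not settle whether some other constant rate gives it.

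Second, when one tuning serves both bounds, the constant in $O(\sqrt T)$ depends on $k$. Appendix~\ref{sec:lower} shows that this is unavoidable. Tuned for the first bound alone, our proof gives $5\sqrt T$.

\paragraph{Comparison with other analyses.}
The starving of lower-level learners is a well-known obstacle. Forced exploration leads to regret $T^{2/3}$ \citep{maillard:11}. \citet{agarwal:17} recover $\sqrt T$, up to logarithms, using a log-barrier with increasing learning rates, and \citet{foster:20} do so by biasing the top level. The closest work, and the shortest valid analysis of two levels of exponential weights that we know, is the warm-up example of \citet[Section~3]{luo:22}. It clips the lower-level distributions, subtracts a bonus from the top-level losses, and splits the regret into four terms, two of which are handled by mirror descent bounds. The idea of an optimistic top level comes from these papers. Our proof dispenses with the clipping, the decomposition and the cancellation of variance against bias.

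The factor by which we damp the learning rate is the implicit exploration of \citet{kocak:14}; see also \citet{neu:15}. Here it is applied at the top level only, but with the probability of the bottom-level arm. Lemma~\ref{lem:step} is a standard estimate, used for a single \EXP\ by, for example, \citet[Proposition~A.4]{zhang:26}. One can also get bounds of the same order from a different algorithm, by discarding the hierarchy and running one \EXP\ over the $k$ treatments and the two compliance-aware learners. There the weight of a group of arms is the sum of its members' weights. Our observation is that implicit exploration keeps one side of this identity true in the hierarchy, and that one side is enough.

\section{Model of Noncompliance}
\label{sec:model}

Whatever a patient does with it, each piece of advice leads to some loss. We index losses by advice, so that compliance enters only through what the learners are told.

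\subsection{Formal setting}

\begin{defn}[advice, treatment and loss]
Let $k\ge2$. On round $t$ the environment, knowing the past, fixes a compliance map $\nu_t:[k]\to[k]$ and losses $\ell^{(t)}\in[0,1]^k$. The player gives advice $c_t\in[k]$, sees the treatment $a_t=\nu_t(c_t)$, and sees and suffers the loss $\ell_t=\ell^{(t)}_{c_t}$. The environment is \emph{i.i.d.}\ if each $(\nu_t,\ell^{(t)})$ is a fresh draw from a fixed distribution.
\end{defn}

The latent-variable model of \citet{drb:16} is i.i.d., with loss equal to one minus reward.

\subsection{Reward protocols}

\begin{defn}[the three learners]
Learner $\cB_1$ (\chosen) charges the loss to $c_t$. Learner $\cB_2$ (\actual) charges it to $a_t$. Learner $\cB_3$ (\comply) charges it to $c_t$ if $c_t=a_t$, and otherwise discards it. On round $t$, learner $\cB_i$ proposes a distribution $y^{(t)}_i$ on $[k]$, determined by the past, whose expected loss is
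\[
\tilde\ell^{(t)}_i=\sum_{j=1}^k y^{(t)}_{i,j}\,\ell^{(t)}_j .
\]
\end{defn}

As in the original lemmas, $\tilde\ell^{(t)}_i$ refers to $\cB_i$ as it runs inside the hierarchy. Our upper bounds use nothing about how $\cB_2$ and $\cB_3$ learn, so they cover every implementation of \EXP\ under those two protocols.

\section{Algorithm and Analysis}

Algorithm~\ref{alg:hb} is \texttt{HierarchicalBandit} with the \EXP\ updates from the appendix of \citet{drb:16} written out. We omit the round index from weights and probabilities when it is clear.

\begin{algorithm}[ht]
\caption{\texttt{HierarchicalBandit} with \EXP\ at both levels}
\label{alg:hb}
\begin{algorithmic}
\STATE {\bfseries Input:} top-level rates $\eta_t>0$, bottom-level rate $\rho>0$
\STATE Start with $v_1=v_2=v_3=1$ and $w_1=\dots=w_k=1$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $x_i=v_i/V$ and $y_{1,j}=w_j/W$, where $V=\sum_i v_i$ and $W=\sum_j w_j$
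\STATE Draw $i_t\sim x$ and $c_t\sim y_{i_t}$; advise $c_t$; see $a_t$ and $\ell_t$
\STATE Let $s_t=\ind{i_t=1}/(x_1y_{1,c_t})$, the importance weight of $\cB_1$
\STATE $v_{i_t}\leftarrow v_{i_t}\exp(-\eta_t\ell_t/x_{i_t})$
\STATE $w_{c_t}\leftarrow w_{c_t}\exp(-\rho s_t\ell_t)$ \quad (no change unless $i_t=1$)
\STATE Pass $(c_t,a_t,\ell_t)$ to $\cB_2$ and $\cB_3$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\E_t$ denote the average over $(i_t,c_t)$, given the past and $\ell^{(t)}$. The pair $(i,j)$ has probability $x_iy_{i,j}$, so
\begin{equation}\label{eq:means}
\begin{aligned}
\E_t[1/x_{i_t}]&=3, &\qquad \E_t\big[\ind{i_t=i}\,\ell_t/x_i\big]&=\tilde\ell^{(t)}_i,\\
\E_t[s_t]&=k, &\qquad \E_t\big[\ind{c_t=j}\,s_t\ell_t\big]&=\ell^{(t)}_j .
\end{aligned}
\end{equation}

\subsection{Hierarchical bandits}
\label{sec:hb}

We first measure the effect of one update on a total weight.

\begin{lem}\label{lem:step}
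Suppose one weight makes up a fraction $q>0$ of a total $Z$ and is multiplied by $e^{-\alpha\ell/q}$, where $\alpha>0$ and $\ell\in[0,1]$. Then $\log Z$ falls by at least $\ell/(1/\alpha+1/q)$.
\end{lem}

\begin{proof}
Put $z=\alpha\ell/q\le\alpha/q$. Since $e^{-z}\le1/(1+z)$, the total is multiplied by
\[
1-q(1-e^{-z})\le 1-\frac{\alpha\ell}{1+z}\le\exp\Big(-\frac{\alpha\ell}{1+\alpha/q}\Big).\qedhere
\]
\end{proof}

The lemma says how much weight $\cB_1$ is certain to lose internally. The rate below charges $\cB_1$ exactly that much at the top level.

\begin{thm}[regret against the learners and against fixed advice]\label{thm:main}
Let $\eta,\rho>0$ and run Algorithm~\ref{alg:hb} with $\eta_t=\eta/(1+\rho s_t)$. Put $G=(\log3)/\eta+3\eta T+\rho kT$. In every environment, for all $i\in\{1,2,3\}$ and $j\in[k]$,
\begin{align}
\E\sum_{t=1}^T\ell_t&\le\E\sum_{t=1}^T\tilde\ell^{(t)}_i+G,\label{eq:first}\\
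\E\sum_{t=1}^T\ell_t&\le\E\sum_{t=1}^T\ell^{(t)}_j+G+\frac{\log k}{\rho}.\label{eq:second}
\end{align}
For $\eta=1/\sqrt{3T}$ and $\rho=\sqrt{(\log k)/(kT)}$, both regrets are at most
\[
4\sqrt T+2\sqrt{Tk\log k}.
\]
\end{thm}

\begin{proof}
\emph{The invariant.} At all times,
\begin{equation}\label{eq:inv}
\tfrac1\eta\log v_1\ \ge\ \tfrac1\rho\log(W/k).
\end{equation}
Indeed, both sides start at $0$ and move only when $i_t=1$. The left side then falls by exactly $\ell_t/\big(x_1(1+\rho s_t)\big)$. The right side falls by at least as much, by Lemma~\ref{lem:step} with $q=y_{1,c_t}$ and $\alpha=\rho/x_1$.

\emph{The potential.} By Lemma~\ref{lem:step} with $q=x_{i_t}$ and $\alpha=\eta_t$, on round $t$ the quantity $\frac1\eta\log V$ falls by at least
\[
\frac{\ell_t}{1+\rho s_t+\eta/x_{i_t}}\ \ge\ \ell_t-\rho s_t-\frac{\eta}{x_{i_t}}.
\]
Sum over $t$, starting from $V=3$, and use \eqref{eq:means}. For the final value of $V$ this gives
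\[
\E\sum_t\ell_t\ \le\ G+\E\big[-\tfrac1\eta\log V\big].
\]

\emph{The comparators.} Since $V\ge v_i$ and $\eta_t\le\eta$,
\[
-\tfrac1\eta\log V\le\sum_t\ind{i_t=i}\,\ell_t/x^{(t)}_i .
\]
Since $V\ge v_1$ and $W\ge w_j$, the invariant gives
\[
-\tfrac1\eta\log V\le\tfrac1\rho\log(k/w_j)=\frac{\log k}{\rho}+\sum_t\ind{c_t=j}\,s_t\ell_t .
\]
Taking expectations with \eqref{eq:means} yields \eqref{eq:first} and \eqref{eq:second}. The last claim follows by substitution, as $(1+\log3)\sqrt3<4$.
\end{proof}

This completes the proof of the theorem of \citet{drb:16}. To make the first bound free of $k$, keep $\eta$ and take $\rho=1/(k\sqrt T)$, so that $G\le5\sqrt T$.

\subsection{A rate fixed before the draw}
\label{sec:predictable}

One may prefer a learning rate that depends on the past alone. In an i.i.d.\ environment it is enough to slow the top level down when $\cB_1$ is out of favor. Then $1/x_1$ moves almost linearly with the losses, as it does under the log-barrier of \citet{agarwal:17}; see \citet{zimmert:24} for a related multiplicative update. This subsection is not needed for Theorem~\ref{thm:main}.

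\begin{thm}[i.i.d.\ patients]\label{thm:iid}
Let $S=\sqrt{Tk\log k}$, $\rho=(\log k)/S$ and $\eta=1/(2S)$, and run Algorithm~\ref{alg:hb} with $\eta_t=\eta x^{(t)}_1$. In every i.i.d.\ environment, the expected regret against each $\cB_i$ and against each fixed advice is at most $16S$.
\end{thm}

\begin{proof}
Let advice $j$ have the smallest mean loss, $\mu$. Each patient is independent of the past, so $\E\ell_t\ge\mu$ and $\E\tilde\ell^{(t)}_i\ge\mu$. It therefore suffices to bound $R=\E\sum_t(\ell_t-\mu)$. Put $Q=\E\sum_t(\tilde\ell^{(t)}_1-\mu)\le T$, and note that $\eta^2T\le1$.

We have $e^z\le1+z+z^2$ on $[0,1]$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Hence the change in $1/x_1=1+(v_2+v_3)/v_1$ on round $t$ is
\begin{align*}
\frac{1-x_1}{x_1}\big(e^{\eta\ell_t}-1\big)&\le\frac{1-x_1}{x_1}(\eta\ell_t+\eta^2)&&\text{if }i_t=1,\\
\frac{x_i}{x_1}\big(e^{-\eta x_1\ell_t/x_i}-1\big)&\le-\eta\ell_t+\frac{\eta^2x_1}{2x_i}&&\text{if }i_t=i\ne1.
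\end{align*}
Its mean under $\E_t$ is at most $\eta(\tilde\ell^{(t)}_1-\E_t\ell_t)+\eta^2$. Summing from $1/x_1=3$ gives
\[
\E\big[1/x^{(t)}_1\big]\le4+\eta Q\quad\text{for all }t,
\qquad
1\le\E\big[1/x^{(T+1)}_1\big]\le4+\eta(Q-R).
\]
In particular, $R\le Q+6S$.

As in the proof of \eqref{eq:inv}, Lemma~\ref{lem:step} shows that $\frac1\rho\log W$ falls on round $t$ by at least $\ind{i_t=1}(\ell_t-\rho s_t)/x_1$. The mean of this under $\E_t$ is $\tilde\ell^{(t)}_1-\rho k/x_1$. The total fall is at most $\frac1\rho\log(k/w_j)$, whose expectation is $S+T\mu$. Since $\rho kT=S$,
\[
Q\le S+\rho k\sum_t\E\big[1/x^{(t)}_1\big]\le S+S(4+\eta Q)=5S+Q/2 .
\]
Thus $Q\le10S$ and $R\le16S$.
\end{proof}

\section{Conclusions}

The guarantee for \texttt{HierarchicalBandit} does not require the \chosen\ learner to have small regret. It is enough that the top level never charges that learner more than its own weights have lost. One potential then covers the learners and the treatments together, whatever use is made of the compliance information.

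\appendix
\section{Dependence on the number of treatments}
\label{sec:lower}

This section shows that the bounds $O(\sqrt T)$ and $O(\sqrt{Tk\log k})$ cannot hold together with absolute constants, whatever the top level does. The argument is that of \citet{lattimore:15}, with the \actual\ learner in the role of the favored arm.

We assume only that $\cB_2$ is an \EXP\ that learns within the horizon. That is, it starts from unit weights and on each round multiplies the weight of $a_t$, and no other, by a factor of at most $e^{-\rho'\ell_t}$, where $\rho'T\to\infty$. This allows any importance weighting.

\begin{prop}\label{prop:lower}
Fix $C>0$ and $k\ge32C+2$, and let $T$ be large enough. Suppose a player has expected regret at most $C\sqrt T$ against $\cB_2$ in every i.i.d.\ environment. Then in some i.i.d.\ environment its expected regret against some fixed advice is at least $(k-2)\sqrt T/(512C)$.
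\end{prop}

\begin{proof}
Let $\varepsilon=(k-2)/(64C\sqrt T)$, which is at most $1/4$ for large $T$. With probability $1/2$ a patient ignores the advice, takes a uniformly random treatment in $\{2,\dots,k\}$, and has loss $1$. Otherwise a patient given advice $c$ takes $a=\max(c,2)$ and has a Bernoulli loss with mean $m_a$. In environment $P_0$, let $m_2=\frac12$ and $m_a=\frac12+\varepsilon$ for $a\ge3$. For $j\ge3$, environment $P_j$ is the same except that $m_j=\frac12-\varepsilon$. All of these lie in the model of \citet{drb:16}.

Nobody takes treatment $1$, so its weight in $\cB_2$ stays at $1$. On each round, each other weight is multiplied by at most $e^{-\rho'}$ with probability at least $1/(2k)$, and it never grows. Summing geometric series,
\[
\E\sum_t\big(1-y^{(t)}_{2,1}\big)\le D:=\frac{2k^2}{1-e^{-\rho'}}=o(T).
\]

Let $n_j$ be the expected number of times advice $j$ is given under $P_0$. There, advice $1$ and $2$ have equal mean loss and all other advice costs $\varepsilon/2$ more. The hypothesis thus gives $\frac\varepsilon2\sum_{j\ge3}n_j\le C\sqrt T+\frac\varepsilon2D$. Since $1/\varepsilon^2$ is proportional to $T$, for large $T$ some $j\ge3$ has
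\[
n_j\le\frac1{32\varepsilon^2}+\frac{D}{k-2}\le\frac1{16\varepsilon^2}\le\frac T4 .
\]

The law of $(a_t,\ell_t)$ differs between $P_0$ and $P_j$ only when $c_t=j$. In that case, by convexity, the Kullback--Leibler divergence is at most $\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le8\varepsilon^2$. By the chain rule, the divergence between the laws of the whole history is at most $8\varepsilon^2n_j\le\frac12$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $\frac12$. So under $P_j$ advice $j$ is given at most $n_j+T/2\le3T/4$ times in expectation. All other advice costs at least $\varepsilon/2$ more, and the regret against $j$ is at least $\varepsilon T/8$.
\end{proof}

In particular, consider the textbook constant rate $\eta_t=1/\sqrt{3T}$. The proof of \eqref{eq:first}, with the term $\rho s_t$ deleted, gives regret at most $4\sqrt T$ against $\cB_2$. By Proposition~\ref{prop:lower}, the worst-case regret of that tuning against fixed advice is $\Omega(k\sqrt T)$, which is not $O(\sqrt{Tk\log k})$.

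\end{document}
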